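# Risk Certificates for Optimization with Relaxation that Match an Independent Validation Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programs with relaxed constraints, Campi and Garatti (2021) enclose the risk of the solution in a distribution-free interval computed from the *complexity*, the number of active or violated constraints. Later work sharpened such bounds and determined the exact limits of upper bounds based on the complexity alone. We go below these limits and reach, with the optimal leading constant, the accuracy of an independent validation set as large as the training set. First, when the sample size is drawn from a negative binomial law, a Clopper–Pearson interval is valid for every program, even conditionally on the solution. Second, when the sample size $N$ is fixed, one auxiliary run of the optimizer gives a finite-sample interval for the solution computed from all the data. It has asymptotically optimal length whenever the two runs disagree on a vanishing fraction of the observations, which we prove for support vector regression in any dimension. Third, an interval based on complexity and sample size alone can attain this accuracy if the sample size is randomized over a range much larger than $\sqrt N$, and it cannot if the range is $O(\sqrt N)$.

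**Keywords:** optimization with relaxation, scenario approach, risk certification, conditional coverage, support vector methods

## 1. Introduction

A data-driven design often has to balance a cost $c(x)$ against constraints $f(x,\delta_i)\le 0$, one for each observation, or *scenario*, $\delta_i$. Optimization with relaxation does so by charging a price $\rho>0$ per unit of violation:

$$
\min_{x\in\mathcal X,\ \xi_i\ge0}\ c(x)+\rho\sum_{i=1}^N\xi_i\qquad\text{subject to: } f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N. \tag{1}
$$

**Example 1 (Support Vector Regression - SVR).** Let $\delta=(\mathbf u,y)$, with $\mathbf u$ in a Hilbert space and $y\in\mathbb R$. For $x=(w,b,\gamma)$ with $\gamma\ge0$, and for a given $\tau>0$, take

$$
c(x)=\gamma+\tau\|w\|^2,\qquad f(x,\delta)=|y-\langle w,\mathbf u\rangle-b|-\gamma. \tag{2}
$$

The solution is a prediction tube, and a violated constraint is a point outside the tube. ★

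The *risk* of $x$ is $V(x)=\mathbb P\{\delta: f(x,\delta)>0\}$, where $\mathbb P$ is the unknown law of the scenarios. The *complexity* $s^*$ of the solution $x^*$ of (1) is the number of indices with $f(x^*,\delta_i)\ge0$.

If $N$ further observations were available for validation, the interval of Clopper and Pearson (1934) would locate $v=V(x^*)$, with confidence $1-\beta$, within a margin asymptotic to

$$
z\,\sigma(v),\qquad\text{where }\ z=\Phi^{-1}(1-\beta/2),\quad \sigma(v)=\sqrt{v(1-v)/N}, \tag{3}
$$

and $\Phi$ is the standard normal distribution function. This margin is optimal even for a decision fixed in advance. We show how to attain it without validation data.

### 1.1 Earlier results on which this paper builds

Our starting point is Theorem 1 of Campi and Garatti (2021), which extends Garatti and Campi (2022). Under a non-accumulation assumption, it gives an interval that depends on the data only through $s^*$ and contains $V(x^*)$ with probability at least $1-\beta$. The endpoints are shown there to be within $O(\ln N/\sqrt N)$ of $s^*/N$. Campi and Garatti (2023) refine this estimate to $O(\sqrt{\ln N/N})$ and prove an upper bound without non-accumulation. Garatti and Campi (2026) obtain an upper margin $O(1/\sqrt N)$.

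The limits of this approach are now known. Paccagnan and Tirlea (2026) prove that the upper bound of Campi and Garatti (2023) is tight. For LP-type decision rules, Calafiore (2026b) identifies the worst-case failure probability of any nondecreasing upper bound based on the complexity as a boundary-crossing probability of uniform order statistics. In particular, the best constant margin is a Kolmogorov–Smirnov quantile. Calafiore (2026c) extends this to nested families of tests. Furthermore, at a fixed sample size, no nontrivial guarantee holds conditionally on the complexity without prior information (Garatti and Campi, 2023).

We borrow several ideas:

- The factorization (A.1) and its use at several sample sizes come from Campi and Garatti (2018) and Garatti and Campi (2022); see also Calafiore (2026a).
- For Poisson samples, the analogous spatial Markov property underlies the estimators of Baldin and Reiß (2016) and Last and Molchanov (2022).
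- Randomizing in order to retain information after conditioning is a principle of selective inference (Fithian et al., 2014; Tian and Taylor, 2018). The experiment we arrive at is the inverse sampling of Haldane (1945).
- Bazinet et al. (2026) transfer certificates between predictors through their disagreement.

For cross-validation, Bayle et al. (2020) give intervals whose validity is asymptotic and rests on stability assumptions. In this paper, stability affects only the length of the interval.

### 1.2 Contributions of this paper

**(a)** With a negative binomial sample size, we find the exact law of the sample size given the solution and its complexity. This gives a closed-form interval with conditional coverage (Theorem 1).

**(b)** In the setting of Campi and Garatti (2021), with fixed $N$ and the same solution $x^*$, we give a finite-sample interval that uses a second observable, the disagreement $D$ between two runs of the optimizer (Theorem 2). Its margin can be kept $O(1/\sqrt N)$ on both sides for all programs, and it comes down to (3) when $D/N$ is small (Theorem 3).

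**(c)** Omitting a random number of at most $m$ scenarios gives the margin (3) for *every* program, provided $\sqrt N\ll m\ll N$ (Theorem 3). If $m=O(\sqrt N)$, no interval based on complexity and sample size comes within any constant factor of (3) at all risk levels (Theorem 4).

**(d)** We prove a dimension-free bound on $D$ (Theorem 5) and deduce that SVR, trained on all the data, can be certified with the margin (3) (Theorem 6).

## 2. Risk Assessment with the Accuracy of a Validation Set

**Assumption 1 (mathematical setup).** $\mathcal X$ is a convex subset of a real vector space of any dimension. The real-valued functions $c$ and $f(\cdot,\delta)$, $\delta\in\Delta$, are convex. The scenarios $\delta_1,\delta_2,\dots$ are i.i.d. with law $\mathbb P$ on $\Delta$. ★

**Assumption 2 (existence and uniqueness).** For every finite list of scenarios, including the empty one, (1) has a solution. A unique one is selected by successively minimizing fixed convex functions $t_1,t_2,\dots$ over the optimal set. ★

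As usual in this literature, measurability of the quantities derived from the solution is taken for granted. Campi and Garatti (2021) also require the following.

**Assumption 3 (non-accumulation).** $\mathbb P\{\delta:f(x,\delta)=0\}=0$ for all $x$. ★

We state our certificates for $\bar V(x)=\mathbb P\{\delta: f(x,\delta)\ge0\}$, and they need only Assumptions 1 and 2. Under Assumption 3, $\bar V=V$, so they are two-sided certificates for the risk. Without it, $V\le\bar V$, so the upper endpoints still bound the risk.

For a finite index set $S$, let $x_S$ be the solution computed from $(\delta_i)_{i\in S}$. Write $[n]=\{1,\dots,n\}$, so that $x^*=x_{[N]}$. A scenario is *critical* for $x$ if $f(x,\delta)\ge0$, and *strictly satisfied* otherwise.

The Clopper–Pearson limits $\underline\pi_\beta(K,n)$ and $\overline\pi_\beta(K,n)$ are the smallest and largest $\pi\in[0,1]$ for which both $\Pr\{\mathrm{Bin}(n,\pi)\ge K\}$ and $\Pr\{\mathrm{Bin}(n,\pi)\le K\}$ are at least $\beta/2$.

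Given $\mu>0$ and an integer $a\ge1$, put $q=\mu/(\mu+a)$ and consider the negative binomial law

$$
w_n=\binom{n+a-1}{n}q^n(1-q)^a,\qquad n=0,1,\dots \tag{4}
$$

It has mean $\mu$ and variance $\mu+\mu^2/a$. Define

$$
\underline\epsilon_\beta(k,n)=1-\frac{1-\underline\pi_\beta(k+a,n+a)}{q},\qquad
\overline\epsilon_\beta(k,n)=1-\frac{1-\overline\pi_\beta(k+a,n+a)}{q}. \tag{5}
$$

**Theorem 1 (random sample size).** Let Assumptions 1 and 2 hold, and let $M$ have law (4), independently of the scenarios. Let $x'=x_{[M]}$, and let $s'$ be its complexity. Let $\mathcal G$ be generated by the list of scenarios among $\delta_1,\dots,\delta_M$ that are critical for $x'$, without their indices. This list determines $x'$ and $s'$.

Conditionally on $\mathcal G$, $M+a$ is distributed as the number of Bernoulli trials needed to obtain $s'+a$ successes, with success probability $1-q(1-\bar V(x'))$. For every $\beta\in(0,1)$, almost surely,

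$$
\Pr\{\bar V(x')<\underline\epsilon_\beta(s',M)\mid\mathcal G\}\le\frac\beta2,\qquad
\Pr\{\bar V(x')>\overline\epsilon_\beta(s',M)\mid\mathcal G\}\le\frac\beta2. \tag{6}
$$

Moreover, with $p=(k+a)/(n+a)$, both limits in (5) differ from $1-(1-p)/q$ by at most

$$
\frac1q\left(z\sqrt{\frac{p(1-p)}{n+a}}+\frac{(z+1)^2}{n+a}\right). \tag{7}
$$

★

**Proof.** See Appendix A. ∎

The margin (7) has no logarithm of $k$ or $n$, and its leading constant is that of (3).

**Remark 1.** Statement (6) is compatible with the impossibility result of Garatti and Campi (2023). Given the solution and its complexity, the number of strictly satisfied scenarios is still random here, and its law depends on $\mathbb P$ only through $\bar V(x')$. Thus (6) survives any selection based on $x'$, its cost or $s'$. It is not conditional on $M$. ★

We now return to a given sample of size $N$. Fix integers $1\le m<N$ and $a\ge1$, and a small additional confidence parameter $\eta\in(0,1/3)$. For $0\le d\le N$, let

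$$
\Lambda_d=\ln\frac{32(N+1)}{\eta(d+1)},\qquad h(d)=7\sqrt{\Lambda_d(d+\Lambda_d)}.
$$

The certificate is computed in three steps.

1. Set $\mu=N-m/2$ in (4) and $\omega=\sum_{n=N-m}^Nw_n$. Independently of the data, draw $M\in\{N-m,\dots,N\}$ with probabilities $w_n/\omega$. Compute $x'=x_{[M]}$, its complexity $s'$, and
$$I'=[\underline\epsilon',\overline\epsilon']=[\underline\epsilon_{\omega\beta}(s',M),\ \overline\epsilon_{\omega\beta}(s',M)].$$

2. Among $\delta_1,\dots,\delta_M$, let $r$ count those strictly satisfied by both $x'$ and $x^*$. Let $d'$ count those strictly satisfied by $x'$ only, and $d^*$ those strictly satisfied by $x^*$ only. Put $D=d'+d^*$ and $H=h(d')+h(d^*)$.

3. Let $I^*$ be the interval of all $v\in[0,1]$ such that
$$|s^*-Nv|\le\min\{h(s^*),h(N-s^*)\} \tag{8}$$
and, if $r\ge2H$, also
$$\frac{r+d^*}{r+d'}\Big(1-\frac Hr\Big)(1-\overline\epsilon')\ \le\ 1-v\ \le\ \frac{r+d^*}{r+d'}\Big(1+\frac{2H}r\Big)(1-\underline\epsilon'). \tag{9}$$

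**Theorem 2 (fixed sample size).** Under Assumptions 1 and 2,

$$
\Pr\{\bar V(x')\in I'\}\ge1-\beta,\qquad \Pr\{\bar V(x^*)\in I^*\}\ge1-\beta-3\eta.
$$

The upper bounds on $v$ in (8) and (9), taken alone, hold for $v=\bar V(x^*)$ with probability at least $1-\beta/2-3\eta$. ★

**Proof.** See Appendix B. ∎

Transferring the certificate from $x'$ to $x^*$ costs about $\sqrt D/N$, up to logarithms, although $D$ is measured on the training data. This is why a vanishing fraction $D/N$ is enough in what follows.

### 2.1 Asymptotic results, optimality, and comparison with the literature

**Theorem 3 (asymptotic margins).** Fix $\beta$. Let $m/\sqrt N\to\infty$, $m/N\to0$ and $a=\lceil N^{7/4}m^{-3/2}\rceil$. The program, $\mathbb P$ and $\eta$ may vary with $N$, subject to Assumptions 1 and 2.

(a) Uniformly over all outcomes, every $v\in I'$ satisfies
$$|v-s'/M|\le z\,\sigma(s'/M)+o(N^{-1/2}).$$

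(b) If $\eta$ is fixed then, uniformly over all outcomes, every $v\in I^*$ satisfies $|v-s^*/N|=O(N^{-1/2})$.

(c) If $(D+m)\ln(1/\eta)/N\to0$ in probability, then
$$\sup_{v\in I^*}|v-s^*/N|\le z\,\sigma(s^*/N)+o_P(N^{-1/2}). \tag{10}$$

★

**Proof.** See Appendix C. ∎

No method can have a smaller constant than $z$. Indeed, if $\mathcal X$ is a single point and $f(x,\delta)=\delta\in\{-1,1\}$, then $D=0$ and the problem is that of estimating a binomial proportion. The classical lower bound for this problem is recalled as Lemma 3 in Appendix D.

The next theorem shows that the condition $m/\sqrt N\to\infty$ in (a) is sharp. Taking $M=N$, it also shows that the margin in (c) cannot be obtained from $s^*$ alone.

**Theorem 4 (limit of complexity-based intervals).** Fix $C_1,C_2>0$. For each $N$, let $M$ be a random integer in $[N-C_1\sqrt N,N]$, independent of the scenarios, and let $I_N(k,n)$ be intervals. Suppose that, for every $v>0$ and all sufficiently large $N$, the length of $I_N(k,n)$ is at most $C_2\sqrt k/N$ whenever $k\ge vN$. Then, with $x'=x_{[M]}$ and $s'$ its complexity,

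$$
\lim_{N\to\infty}\ \inf\ \Pr\{V(x')\in I_N(s',M)\}=0,
$$

where the infimum is over finite-dimensional programs and laws satisfying Assumptions 1–3. ★

**Proof.** See Appendix D. ∎

For $M=N$ and nondecreasing upper bounds, this obstruction can also be read from Theorem 1 of Calafiore (2026b). Theorem 4 adds arbitrary intervals and locates the amount of randomization at which the obstruction disappears.

For a direct comparison, consider upper bounds with failure probability $\alpha<1/2$. The optimal constant margin of Calafiore (2026b) is asymptotic to $\sqrt{\ln(1/\alpha)/(2N)}$. With $\eta\to0$, (10) gives $\Phi^{-1}(1-\alpha)\,\sigma(s^*/N)$, which is strictly smaller at every value of $s^*/N$. A non-constant margin can favor some values of $s^*/N$ chosen in advance, but by Theorem 4 no valid interval based on $s^*$ stays within a constant factor of (3) at all of them.

## 3. Application to Support Vector Methods

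To use (10), we need to know that $D$ is small. The next result also covers weak regularization, where one scenario can move the solution by an amount that does not vanish with $N$. In that regime, the uniform stability bounds of Bousquet and Elisseeff (2002) are uninformative.

**Assumption 4 (regularity).** There are a seminorm $\|\cdot\|$ and positive constants $\tau,L,B,F$ with the following properties.

(i) For all $x,\tilde x$ and $\lambda\in[0,1]$,
$$c((1-\lambda)x+\lambda\tilde x)\le(1-\lambda)c(x)+\lambda c(\tilde x)-\tau\lambda(1-\lambda)\|x-\tilde x\|^2.$$

(ii) For each $x$, the set $\{\delta:f(x,\delta)=0\}$ splits into at most two classes such that $|f(\tilde x,\delta)-f(\tilde x,\tilde\delta)|\le L\|\tilde x-x\|$ for all $\tilde x$ and all $\delta,\tilde\delta$ in the same class.

(iii) For all $n\ge1$ and $t>0$, $\Pr\{|f(x_{[n]},\delta_{n+1})|\le t\}\le Bt$ and $\mathbb E\,f(x_{[n]},\delta_{n+1})_+\le F$. ★

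The seminorm and the two classes allow for variables that are not regularized, such as $b$ and $\gamma$ in SVR.

**Theorem 5 (disagreement).** Let Assumptions 1, 2 and 4 hold, and put $\Gamma=\rho L^2/\tau$. If $m\le N/27$, then

$$
\mathbb E D\le4+\big(2B(1+\Gamma)+F\big)N^{2/3}m^{1/3}.
$$

★

**Proof.** See Appendix E. ∎

For the three standard methods below, Assumption 2 is verified in Section 3 of Campi and Garatti (2021), whose tie-break rules we adopt.

### 3.1 Support Vector Regression - SVR

**Theorem 6 (reliability of SVR).** Fix $\kappa,Y,B_0,C>0$. In (2), suppose that $\|\mathbf u\|\le\kappa$, that $|y|\le Y$, and that $y$ has a conditional density given $\mathbf u$ bounded by $B_0$. Suppose also that $\rho/\tau\le C$. Subject to these bounds, the Hilbert space, $\mathbb P$, $\rho$ and $\tau$ may vary with $N$.

Take $m=\lfloor N^{2/3}\rfloor$, $a$ as in Theorem 3, and $\eta=1/N$, with $N\ge4$. With confidence $1-\beta-3/N$, the probability that a new point falls outside the tube lies in $I^*$. Moreover, $I^*$ satisfies (10). ★

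**Proof.** See Appendix E. ∎

The bound on $\|\mathbf u\|$ holds for every bounded kernel, including Gaussian kernels of any bandwidth.

### 3.2 Support Vector Data Description - SVDD

Here $x=(\mathbf c,\gamma)$ with $\gamma\ge0$, the cost is $\gamma$, and $f(x,\mathbf p)=\|\mathbf p-\mathbf c\|^2-\gamma$. Theorems 1–3 apply, for every $\mathbb P$, to the mass outside the open ball. If spheres have probability zero, this mass is the risk.

### 3.3 Support Vector Machines - SVM

Here $c(x)=\|w\|^2$ and $f(x,\delta)=1-y(\langle w,\mathbf u\rangle-b)$, with $y=\pm1$. Theorems 1–3 apply for every $\mathbb P$, and the upper endpoints bound the probability of misclassification. If hyperplanes have probability zero, then $\bar V=V$ whenever $w\ne0$. Solutions with $w=0$ have $\bar V=1$, and for them the separate analysis of Campi and Garatti (2021) is more informative.

Consider also the SVM without offset and with the "heated" margin used in the proofs of that paper. Its constraint function is $f=1-\theta\zeta-y\langle w,\mathbf u\rangle$, where $\theta\in(0,1]$ is fixed and $\zeta$ is an independent uniform variable on $[0,1]$. Appendix E verifies Assumption 4 for every law with $\|\mathbf u\|\le\kappa$. Hence (10) holds for this machine when $\rho$ is bounded, with the tuning of Theorem 6.

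## 4. Numerical Example

The SVR example of Campi and Garatti (2021) has $N=2000$, $s^*=105$ and $\beta=10^{-4}$, and the reported interval is $[0.032,0.08]$. Suppose that the same sample size and complexity are observed under (4) with $\mu=2000$ and $a=10$, for which the standard deviation of $M$ is about 630.

Inequality (A.2) and its mirror image place the Clopper–Pearson interval for 115 successes in 2010 trials inside $[0.0388,0.0803]$. The interval (5) is therefore contained in $[0.0339,0.0758]$. It is shorter, and its coverage holds conditionally on the tube.

The constants in $h$ have not been optimized, so the advantage of $I^*$ over earlier intervals is a large-sample one.

## Appendix A. Proof of Theorem 1

Write $f_i(x)=f(x,\delta_i)$ and $J_S(x)=c(x)+\rho\sum_{i\in S}f_i(x)_+$. Then $x_S$ is the unique lexicographic minimizer of $(J_S,t_1,t_2,\dots)$.

**Lemma 1.** Let $T\subseteq S$. If one of $x_T$ and $x_S$ strictly satisfies all $\delta_i$ with $i\in S\setminus T$, then $x_S=x_T$.

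**Proof.** Suppose that $x_T$ does. Then $J_S\ge J_T$, with equality at $x_T$. The minimizers of $J_S$ therefore form a subset of those of $J_T$ that contains $x_T$, and the tie-break selects $x_T$.

Suppose that $x_S$ does and that $x_T\ne x_S$. Put $x_\lambda=(1-\lambda)x_S+\lambda x_T$. For small $\lambda>0$, convexity gives $f_i(x_\lambda)<0$ for $i\in S\setminus T$, so $J_S=J_T$ at both $x_S$ and $x_\lambda$. The vector $(J_T,t_1,\dots)$ is lexicographically smaller at $x_T$ than at $x_S$. By convexity of its components, it is also smaller at $x_\lambda$ than at $x_S$. This contradicts the definition of $x_S$. ∎

By Lemma 1, the set of critical indices of $x_{[n]}$ equals $A\subseteq[n]$ if and only if $f_i(x_A)\ge0$ for $i\in A$ and $f_i(x_A)<0$ for $i\in[n]\setminus A$. In that case, $x_{[n]}=x_A$. Independence now gives two facts.

**(F1)** Given the critical index set and the critical scenarios, the other scenarios are i.i.d. from $\mathbb P$ conditioned on $\{\delta:f(x_{[n]},\delta)<0\}$.

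**(F2)** Let $\nu_k$ be the restriction of $\mathbb P^k$ to the lists whose entries are all critical for their own solution. Let $U$ denote $1-\bar V$ at that solution. On the event that $x_{[n]}$ has complexity $k$, the list of critical scenarios has the sub-probability law

$$
\binom nkU^{n-k}\,d\nu_k. \tag{A.1}
$$

Here $0^0=1$, and $\nu_k$ does not depend on $n$.

*Conditional law.* Multiplying (A.1) by $w_n$ gives the joint law of $M$ and the critical list. Expanding the binomial coefficients shows that

$$
w_n\binom nkU^{n-k}=w_k\binom{n+a-1}{k+a-1}(qU)^{n-k}.
$$

Put $K=s'+a$ and $\pi=1-qU>0$. Normalizing over $n\ge s'$ yields

$$
\Pr\{M=n\mid\mathcal G\}=\binom{n+a-1}{K-1}\pi^K(1-\pi)^{n+a-K},
$$

which is the stated law.

*Coverage.* For every integer $t\ge K$,

$$
\Pr\{\mathrm{Bin}(t,\pi)\ge K\}=\Pr\{M+a\le t\mid\mathcal G\},
$$
$$
\Pr\{\mathrm{Bin}(t,\pi)\le K\}\ge\Pr\{\mathrm{Bin}(t-1,\pi)\le K-1\}=\Pr\{M+a\ge t\mid\mathcal G\}.
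$$

Hence each left-hand side, evaluated at $t=M+a$, is below $\beta/2$ with conditional probability at most $\beta/2$. These two events are $\{\pi<\underline\pi_\beta(K,M+a)\}$ and $\{\pi>\overline\pi_\beta(K,M+a)\}$. Since $\bar V(x')=1-(1-\pi)/q$, (6) follows.

*Length.* We use the following inequality of Zubkov and Serov (2013). If $0\le K\le t-2$ and $p_1=(K+1)/t<\pi<1$, then

$$
\Pr\{\mathrm{Bin}(t,\pi)\le K\}\le\Phi\Big(-\sqrt{2t\,\mathrm{kl}(p_1,\pi)}\Big),\qquad
\mathrm{kl}(p_1,\pi)=\int_{p_1}^{\pi}\frac{u-p_1}{u(1-u)}\,du. \tag{A.2}
$$

Let $p=K/t$ and $e=\overline\pi_\beta(K,t)-p_1$. If $K\le t-2$ and $e>0$, then (A.2) gives $2t\,\mathrm{kl}(p_1,\overline\pi_\beta)\le z^2$. On the range of integration, $u(1-u)\le p_1(1-p_1)+e$. Thus $te^2\le z^2(p_1(1-p_1)+e)$, which implies

$$e\le z\sqrt{p_1(1-p_1)/t}+z^2/t.$$

Using $p_1(1-p_1)\le p(1-p)+1/t$, we obtain

$$\overline\pi_\beta(K,t)-p\le z\sqrt{p(1-p)/t}+(z+1)^2/t.$$

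This is trivial if $K\ge t-1$ or $e\le0$. Exchanging successes and failures gives the same bound for $p-\underline\pi_\beta(K,t)$, and (7) follows. ∎

## Appendix B. Proof of Theorem 2

We first need a coarse bound that adapts to small counts. It uses the moment inequalities behind the interval of Campi and Garatti (2021), with nonuniform weights in the spirit of Garatti and Campi (2026).

**Lemma 2.** Under Assumptions 1 and 2, let $n\le N$ and let $s$ be the complexity of $x_{[n]}$. With probability at least $1-\eta$,

$$|s-n\bar V(x_{[n]})|\le\min\{h(s),h(n-s)\}.$$

**Proof.** Assume $n\ge1$ and put $U=1-\bar V(x_{[n]})$. By (A.1), $U>0$ almost surely on $\{s<n\}$. For $1\le j\le n/2$, the measures (A.1) at each of the sample sizes $n\pm j$ have total mass one. Therefore

$$
\mathbb E\left[\frac{\binom{n+j}s}{\binom ns}U^j\right]\le1,\qquad
\mathbb E\left[\frac{\binom{n-j}s}{\binom ns}U^{-j};\ s\le n-j\right]\le1.
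$$

Written as products of $j$ factors, the two ratios are at least $(1-\frac s{n+j})^{-j}$ and $(1-\frac s{n-j})^j$, respectively.

Put $\lambda_j=\ln(8/\eta)+|\ln(j/\sqrt n)|$. The sum of $e^{-\lambda_j}$ over $j=1,2,4,\dots$ is at most $\eta/2$. By Markov's inequality, with probability at least $1-\eta$, all powers of two $j\le n/2$ satisfy

$$
e^{-\lambda_j/j}\Big(1-\frac s{n-j}\Big)_+\le U\le e^{\lambda_j/j}\Big(1-\frac s{n+j}\Big). \tag{B.1}
$$

Work on this event. Let $d$ be either $s$ or $n-s$, and put $\Lambda=\Lambda_d>2$ and $g=\sqrt{\Lambda(d+\Lambda)}\ge\Lambda$. We must show that $|s-n(1-U)|\le7g$, so we may assume $n>7g$.

Let $Q=4\sqrt{\Lambda(n+1)/(d+1)}$. Whenever $1/Q\le j/\sqrt n\le Q$,

$$\lambda_j\le\Lambda+\tfrac12\ln\Lambda\le\tfrac54\Lambda. \tag{B.2}$$

*Case $d=s$.* Choose a power of two $j$ in $(n\Lambda/(4g),\,n\Lambda/(2g)]$. Then $1\le j\le n/2$. Also $j/\sqrt n\le Q$ and $\sqrt n/j\le4\sqrt{1/\Lambda+1/n}\le Q$, so (B.2) holds. From (B.1) and $e^{-t}\ge1-t$,

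$$\frac s{n+j}-\frac{\lambda_j}j\le1-U\le\frac s{n-j}+\frac{\lambda_j}j.$$

Hence $|s-n(1-U)|\le2dj/n+n\lambda_j/j\le g+5g$.

*Case $d=n-s$.* Choose a power of two $j\in[g,2g)$. Then $j\le n/2$, $\sqrt n/j\le Q$ and $j/\sqrt n\le2\sqrt{2\Lambda}\le Q$. So (B.2) holds, and $\lambda_j/j\le5/4$. Since $e^t\le1+2t$ on $[0,5/4]$, (B.1) gives

$$nU\le(1+2\lambda_j/j)(d+j)\le d+2g+\tfrac52g+\tfrac52g,$$
$$nU\ge d-j-d\lambda_j/j\ge d-2g-\tfrac54g.$$

This proves the lemma. ∎

*Validity of $I'$.* Conditioning the law (4) on an event of probability $\omega$ multiplies failure probabilities by at most $1/\omega$. By (6) at level $\omega\beta$, each endpoint of $I'$ fails with probability at most $\beta/2$.

*Transfer to $x^*$.* Put $r'=r+d'$, $r^*=r+d^*$, $U'=1-\bar V(x')$ and $U^*=1-\bar V(x^*)$. Let $U^\cap$ be the probability that a new scenario is strictly satisfied by both solutions.

Any fixed scenarios can be absorbed into the cost by adding their terms $\rho f_i(x)_+$ to $c$. The resulting program again satisfies Assumptions 1 and 2, whatever the law of the remaining scenarios. In the next two steps we condition on $M$ and on $\delta_{M+1},\dots,\delta_N$.

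First, condition also on the critical indices and scenarios of $x'$ in $[M]$. By (F1), the other $r'$ scenarios are i.i.d. from $\mathbb P$ conditioned on $\{f(x',\cdot)<0\}$. The decision $x^*$ solves a program in these $r'$ scenarios, with all the others absorbed into the cost. In that program its complexity is $d'$, and its value of $\bar V$ is $1-U^\cap/U'$. By Lemma 2, with probability at least $1-\eta$,

$$|r'U^\cap-rU'|\le h(d')\,U'. \tag{B.3}$$

If $U'=0$, this inequality is trivial.

Second, regard $x^*$ as the solution of a program in $\delta_1,\dots,\delta_M$, and condition instead on its critical indices and scenarios in $[M]$. The other $r^*$ scenarios are i.i.d. from $\mathbb P$ conditioned on $\{f(x^*,\cdot)<0\}$. The decision $x'$ solves a program in these $r^*$ scenarios, with the other members of $[M]$ absorbed into the cost, and its complexity there is $d^*$. With probability at least $1-\eta$,

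$$|r^*U^\cap-rU^*|\le h(d^*)\,U^*. \tag{B.4}$$

If $r\ge2H$, eliminating $U^\cap$ from (B.3) and (B.4) gives

$$
\frac{r^*}{r'}\cdot\frac{r-h(d')}{r+h(d^*)}\,U'\le U^*\le\frac{r^*}{r'}\cdot\frac{r+h(d')}{r-h(d^*)}\,U'.
$$

The fractions involving $h$ are at least $1-H/r$ and at most $1+2H/r$, respectively. Together with $\bar V(x')\in I'$, this gives (9) for $v=\bar V(x^*)$.

Finally, (8) fails with probability at most $\eta$, by Lemma 2. A union bound proves the theorem. The upper bounds on $v$ use only the upper endpoint of $I'$, which gives the one-sided statement. ∎

## Appendix C. Proof of Theorem 3

*(a)* The choice of $a$ gives $a=o(N)$, $am^2/N^2\to\infty$ and $am=o(N^{3/2})$. By Chebyshev's inequality,

$$1-\omega\le4(\mu+\mu^2/a)/m^2\to0.$$

The normal quantile at level $\omega\beta$ therefore tends to $z$. In (7) we have $q\to1$, $(M+a)/N\to1$ and $p=s'/M+O(a/N)$. The center in Theorem 1 satisfies

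$$
\frac{1-p}q=\Big(1-\frac{s'}M\Big)\frac{1+a/\mu}{1+a/M}=1-\frac{s'}M+O\Big(\frac{am}{N^2}\Big).
$$

All these estimates are uniform over outcomes, which proves (a).

*(b)* Put $\ell=\ln(1/\eta)>1$. Then

$$
\frac{h(d)^2}{49}\le d(\ell+\ln32)+d\ln\frac{N+1}{d+1}+\big(\ell+\ln(32(N+1))\big)^2. \tag{C.1}
$$

For fixed $\eta$ this is $O(N)$, uniformly in $d\le N$. Now apply (8).

*(c)* Let $j$ be the number of critical indices of $x^*$ that exceed $M$. By exchangeability, given $M$ and $s^*$, the count $j$ is hypergeometric with mean $(N-M)s^*/N$ and variance at most $m$. Since $r^*=M-s^*+j$,

$$
\frac{r^*}M-\Big(1-\frac{s^*}N\Big)=\frac{j-(N-M)s^*/N}M=o_P(N^{-1/2}). \tag{C.2}
$$

It thus suffices to argue along any sequence of outcomes on which (C.2) is $o(N^{-1/2})$ and $(D+m)\ell=o(N)$.

Since $m/\sqrt N\to\infty$, we have $\ell=o(\sqrt N)$. By (C.1), $d\ell=o(N)$ then implies $h(d)=o(\sqrt N)$. In particular, $H=o(\sqrt N)$. Put $\theta=\sqrt{N(D+m)/\ell}$, so that $D+m=o(\theta)$ and $\theta\ell=o(N)$.

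If $r<\theta$, then $N-s^*\le r+D+m=O(\theta)$. Hence $h(N-s^*)=o(\sqrt N)$, and (8) gives (10).

If $r\ge\theta$, then $r/\sqrt N\to\infty$, so (9) is eventually in force. Also $r'/r\to1$ and $r^*/r\to1$. Let $u$ be either $1-\underline\epsilon'$ or $1-\overline\epsilon'$. Since $r'=M-s'$, part (a) gives

$$|u-r'/M|\le z\,\sigma(s'/M)+o(N^{-1/2}),$$

and so $u=O(r/N)$. Each endpoint in (9) consequently has the form

$$
\frac{r^*}{r'}u+O\Big(\frac HN\Big)=\frac{r^*}M+(1+o(1))\Big(u-\frac{r'}M\Big)+o(N^{-1/2}).
$$

Now use (C.2) and $|s'/M-s^*/N|\le D/M+o(1)\to0$. ∎

## Appendix D. Proof of Theorem 4

We write $|\cdot|$ for the Lebesgue measure of a set. The following fact is classical.

**Lemma 3.** Let $\pi$ be uniform on a fixed compact subinterval of $(0,1)$, and let $K\sim\mathrm{Bin}(n,\pi)$ given $\pi$. For fixed $b>0$, uniformly over families of Borel sets $E(0),\dots,E(n)$,

$$
\Pr\Big\{\pi\in E(K),\ |E(K)|\le2b\sqrt{\pi(1-\pi)/n}\Big\}\le2\Phi(b)-1+o(1).
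$$

**Proof.** Put $\hat\pi=K/n$. By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the total variation distance between the posterior of $\pi$ and $\mathcal N(\hat\pi,\hat\pi(1-\hat\pi)/n)$ tends to zero in probability. Also $\hat\pi-\pi\to0$ in probability. A normal law gives mass at most $2\Phi(b')-1$ to a set whose measure is at most $2b'$ standard deviations. Apply this with $b'>b$ and let $b'\downarrow b$. ∎

The proof builds a program that inspects nested groups of scenarios and stops at a group for which the interval is likely to be wrong.

*Choice of the law.* Fix $\varepsilon\in(0,1)$, and set $I_N(k,n)=\emptyset$ for $k>n$. Define

$$\phi(k,v)=\Pr\{v\in I_N(k,M)\},\qquad E(k)=\{v:\phi(k,v)>\varepsilon\}.$$

By Fubini's theorem, $|E(k)|\le C_2\sqrt k/(\varepsilon N)$ for large $N$, as long as $k/N$ is bounded away from zero.

Put $\theta=2\Phi(4C_2/\varepsilon)-1<1$. Choose an integer $G$ with $\theta^G\le\varepsilon$, and $u\in(0,1/6]$ with $2C_1\sqrt{3u}\le\varepsilon$. For $\ell=1,\dots,G$, draw independent $\pi_\ell$ uniformly from $[4^{\ell-G}u,\,2\cdot4^{\ell-G}u]$. Set

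$$v_0=0,\qquad v_\ell=v_{\ell-1}+(1-v_{\ell-1})\pi_\ell.$$

Then $\pi_\ell\le v_\ell\le3\pi_\ell$ and $v_G\le3u\le1/2$.

Give each scenario a type in $\{1,\dots,G+1\}$, with $\mathbb P\{\text{type}\le\ell\}=v_\ell$ for $\ell\le G$. Let $n_\ell$ be the number of scenarios of type $\ell$, and let $K_\ell=n_1+\dots+n_\ell$.

Consider first a sample of size $N$. With probability tending to one, every $\ell\le G$ satisfies

$$N\pi_\ell/2\le K_\ell\le\min\{4N\pi_\ell,\,3N/4\}. \tag{D.1}$$

Condition on $(\pi_j,n_j)_{j<\ell}$ satisfying (D.1). Then $\pi_\ell$ is still uniform, and $n_\ell\sim\mathrm{Bin}(n,\pi_\ell)$ with $n=N-K_{\ell-1}\in[N/4,N]$. If $v_\ell\in E(K_\ell)$ and (D.1) holds, then $\pi_\ell$ lies in $(E(K_\ell)-v_{\ell-1})/(1-v_{\ell-1})$. This set has measure at most

$$\frac{4C_2}\varepsilon\sqrt{\frac{\pi_\ell}N}\le\frac{8C_2}\varepsilon\sqrt{\frac{\pi_\ell(1-\pi_\ell)}n}.$$

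Applying Lemma 3 successively for $\ell=1,\dots,G$ gives

$$\Pr\{v_\ell\in E(K_\ell)\text{ for all }\ell\le G\}\le\theta^G+o(1)\le\varepsilon+o(1). \tag{D.2}$$

For each $N$, fix values of $\pi_1,\dots,\pi_G$ for which (D.2) holds. Let $\lambda$ be the first $\ell$ with $v_\ell\notin E(K_\ell)$, or $\lambda=G$ if there is none.

*Construction of the program.* Let $\mathcal Y$ be the set of strings $(n_1,\dots,n_\lambda)$ that can arise from samples of size at most $N$. Write $|y|$ for the length of a string. Since $\lambda$ is a stopping rule, no string in $\mathcal Y$ is a proper prefix of another.

Let $\mathcal X$ be the probability simplex on $\mathcal Y$, with ties broken by the squared Euclidean norm. Take $\rho=1$ and $b=1/(10(N+1)^2)$. A scenario consists of its type $\ell$ and an independent $\zeta$, uniform on $(0,b^G)$. Define

$$
c(x)=\sum_{y\in\mathcal Y}x_y\sum_{\ell\le|y|}b^\ell\,\frac{y_\ell^2}2,\qquad
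f(x,(\ell,\zeta))=\sum_{y:\,|y|\ge\ell}x_y\,b^\ell(N+1-y_\ell)-\zeta.
$$

Assumptions 1–3 hold. At the vertex $y$, types $\ell\le|y|$ are violated and all other types are strictly satisfied.

Take a sample of size at most $N$, and let $y^*=(n_1,\dots,n_\lambda)$. The objective is bounded below by the affine function obtained by adding to $c$ the functions $f_i$ of all scenarios of type at most $\lambda$. Equality holds at the vertex $y^*$. Up to a constant, the value of this affine function at a vertex $y$ is

$$
\sum_{\ell\le|y|}b^\ell\Big[\tfrac12y_\ell^2+n_\ell\mathbf 1_{\{\ell\le\lambda\}}(N+1-y_\ell)\Big].
$$

Every bracket lies in $[0,2(N+1)^2]$.

If $y\ne y^*$, the two strings first differ at some $\ell\le\min\{|y|,\lambda\}$. At that position, $y$ pays an excess $b^\ell(y_\ell-n_\ell)^2/2\ge b^\ell/2$. The later positions can compensate at most $2(N+1)^2b^{\ell+1}/(1-b)<b^\ell/2$. Hence $y^*$ is the unique solution. Its complexity is $K_\lambda$ and its risk is $v_\lambda$.

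*Coverage.* Given $K_G$, the law of $(n_1,\dots,n_G)$ does not depend on the sample size. By unimodality, the total variation distance between $\mathrm{Bin}(j,v_G)$ and $\mathrm{Bin}(j+1,v_G)$ is $v_G\max_k\Pr\{\mathrm{Bin}(j,v_G)=k\}$. By Stirling's formula, this is at most $2\sqrt{v_G/N}$ for $j\ge N/2$ and large $N$.

Thus, at every possible value of $M$, the law of $(n_1,\dots,n_G)$ is within $2C_1\sqrt{v_G}\le\varepsilon$ in total variation of its law at size $N$. Writing $\mathbb E_N$ for expectation under the latter law and using (D.2),

$$
\Pr\{V(x')\in I_N(s',M)\}\le\varepsilon+\mathbb E_N\,\phi(K_\lambda,v_\lambda)\le3\varepsilon+o(1).
$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix E. Proofs of Theorems 5 and 6

*A comparison inequality.* The constraints of (1) hold strictly when the $\xi_i$ are large. Lagrange multipliers therefore exist (Luenberger, 1969, Section 8.3). That is, $x_S$ minimizes $c+\rho\sum_{i\in S}\alpha_i^Sf_i$ for some $\alpha_i^S\in[0,1]$, with $\alpha_i^S=1$ if $f_i(x_S)>0$ and $\alpha_i^S=0$ if $f_i(x_S)<0$.

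By Assumption 4(i), this function exceeds its minimum by at least $\tau\|x-x_S\|^2$ at any $x$. Let $T\subseteq S$ and $R=\|x_S-x_T\|$. Add the resulting inequalities for $S$ and $T$, and use $\alpha_i^Sf_i(x_S)\ge0$. This gives

$$
\frac{2\tau}\rho R^2+\sum_{i\in T}(\alpha_i^S-\alpha_i^T)\big(f_i(x_S)-f_i(x_T)\big)\le\sum_{i\in S\setminus T}\alpha_i^Sf_i(x_T)_+. \tag{E.1}
$$

Every term on the left is nonnegative, because the multipliers are subgradients of the positive-part function.

*Proof of Theorem 5.* Put $t=(m/N)^{1/3}\le1/3$. Call $i\in S$ *near* if $-t\le f_i(x_S)<0$. Call it *weak* if $f_i(x_S)\ge0$ and $\alpha_i^S\le t$, which forces $f_i(x_S)=0$. We bound the number of each kind when $2\le|S|\le N$.

If $i$ is near, Lemma 1 gives $x_{S\setminus\{i\}}=x_S$. By Assumption 4(iii), the expected number of near indices is at most $NBt$.

Suppose that $i\ne j$ are weak and belong to the same class of Assumption 4(ii) at $x_S$. Put $T=S\setminus\{i\}$, $g=f_i(x_T)$ and $e=f_j(x_T)_+$. Lemma 1 gives $g\ge0$, and Assumption 4(ii) gives $g\le e+LR$. The term with index $j$ in (E.1) is at least $(1-t)e$, and the right-hand side is at most $tg$. Therefore

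$$\frac{2\tau}\rho R^2+(1-2t)e\le tLR.$$

It follows that $R\le\rho tL/(2\tau)$ and $e\le LR$. Hence $0\le f_i(x_{S\setminus\{i\}})\le2LR\le\Gamma t$. At most two weak indices have no weak partner in their class. So the expected number of weak indices is at most $2+NB\Gamma t$.

Now condition on $M$, and apply (E.1) with $S=[N]$ and $T=[M]$. Consider an index counted in $D$ that is neither near nor weak for either set. At one solution it has $f_i<-t$ and multiplier zero. At the other it has $f_i\ge0$ and multiplier above $t$. It thus contributes at least $t^2$ to the left-hand side of (E.1). The right-hand side has expectation at most $mF$. Consequently,

$$\mathbb ED\le2(2+NB\Gamma t)+2NBt+mF/t^2,$$

which is the stated bound. ∎

*Proof of Theorem 6.* We verify Assumption 4 with the seminorm $\|x\|=\|w\|$. Part (i) is immediate.

For (ii), form the classes according to whether the residual $y-\langle w,\mathbf u\rangle-b$ equals $\gamma$ or $-\gamma$. Two residuals that agree at $x$ differ at $\tilde x$ by at most $2\kappa\|\tilde w-w\|$. So $L=2\kappa$ and $\Gamma\le4\kappa^2C$.

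For fixed $x$ and $\mathbf u$, the set of $y$ with $|f|\le t$ has measure at most $4t$. So $B=4B_0$, and Assumption 3 holds as well.

It remains to find $F$. Let $S=[n+1]$, and let $e_j$ be the residuals at $x_S$. Comparing the objective with its values at $(w,b,\gamma)=(0,0,Y)$ and $(0,0,0)$ gives $\gamma_S\le Y$ and $\sum_jf_j(x_S)_+\le(n+1)Y$. Hence

$$\sum_j|e_j|\le2(n+1)Y.$$

Fix $i$, put $T=S\setminus\{i\}$ and $g=f_i(x_T)_+$, and let $e'_j$ be the residuals at $x_T$. By (E.1), $2\tau R^2/\rho\le g$, so

$$LR\le\sqrt{\Gamma g/2}\le g/2+\Gamma/4. \tag{E.2}$$

Suppose that $g=e_i'-\gamma_T>0$; the case of a point below the tube is symmetric. At least $n/2$ indices $j\in T$ have $e'_j\le\gamma_T$, since otherwise a small increase of $b$ would decrease $J_T$. One of these indices has $|e_j|\le4(n+1)Y/n\le8Y$. For this index,

$$g\le e_i'-e_j'\le|e_i|+8Y+LR.$$

By (E.2), $g\le2|e_i|+16Y+\Gamma/2$. Averaging over $i$ and using exchangeability, we may take $F=20Y+\Gamma/2$.

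Theorem 5 now gives $\mathbb ED=O(N^{8/9})$, so $(D+m)\ln N=o_P(N)$. Theorems 2 and 3(c) complete the proof. ∎

*The heated SVM of Section 3.3.* Assumption 4(i) and (ii) hold with $\tau=1$, $L=2\kappa$ and a single class. Conditioning on everything except the new $\zeta$ gives $B=2/\theta$. With $S$, $T$ and $g$ as above, $g\le f_i(x_S)_++LR$, so (E.2) gives $g\le2f_i(x_S)_++\Gamma/2$. Comparison with $w=0$ shows that the average of $f_i(x_S)_+$ is at most one. We may therefore take $F=2+\Gamma/2$.
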